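\documentclass[prb,aps,12pt,a4paper]{revtex4}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Li}{\operatorname{Li}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}

\title{Conformal invariance in a critical random matrix ensemble:\\
Eigenfunctions of the Moshe--Neuberger--Shapiro model}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We prove conformal invariance of critical power-law banded random
matrices whose sites are random points of a circle, distributed as in
the Moshe--Neuberger--Shapiro model. The result holds after averaging
over the sites, for real and complex matrices, and at every fixed
coupling $b$. Green functions on the scale of the level spacing and
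eigenfunction intensities are M\"obius covariant up to errors
$O(N^{-1/2})$. For every subsequential limit $N\to\infty$, the
multifractal exponents of the coarse-grained intensity obey
$\Delta_q=\Delta_{1-q}$ and $\Delta_q(1-\Delta_q)\le\chi\,q(1-q)$ for
all real $q$. Here $\chi$ is the mean square of the first Fourier
coefficient of the intensity. In the unitary class we show that $\chi$
is exactly the level compressibility. The ensemble with equidistant
sites is not covered.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Critical banded matrices with random sites}

Power-law banded random matrices (PLBRM) with
$\langle|H_{ij}|^2\rangle\sim b^2/|i-j|^2$ are a standard model of the
Anderson transition point \cite{MF,EM}. They are expected to be
critical at every $b$, with multifractality that is weak at $b\gg1$ and
strong at $b\ll1$. We consider the version in which the sites have
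random positions $z_i=e^{i\varphi_i}$ on a circle.

Let $U={\rm diag}(z_1,\dots,z_N)$, and let $H$ be real symmetric
($\beta=1$) or Hermitian ($\beta=2$). Fix $b>0$ and put
$\kappa=N/(2\pi b)$. The joint distribution of $\varphi$ and $H$ is
proportional to $e^{-\frac\beta2\Tr H^2}\dd{\cal M}$, where
\begin{equation}\label{model}
 \dd{\cal M}=\prod_{i<j}|z_i-z_j|^\beta\,
 \exp\Bigl(-\frac\beta2\,\kappa^2\,\|[U,H]\|_2^2\Bigr)
 \prod_i\dd\varphi_i\;\dd H .
\end{equation}
Here $\|\cdot\|_2$ is the Hilbert--Schmidt norm; $\|\cdot\|$ will be
the operator norm. Equivalently, one first draws the phases with a
density proportional to
\begin{equation}\label{gas}
 W=\prod_{i<j}(1-u_{ij})^{\beta/2},\qquad
 u_{ij}=\Bigl[1+\Bigl(\frac{N}{\pi b}\Bigr)^2
 \sin^2\frac{\varphi_i-\varphi_j}{2}\Bigr]^{-1},
\end{equation}
and then independent centered Gaussian entries with variances
$1/\beta$ on the diagonal and $u_{ij}/2$ above it. Angular brackets
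denote the average over both steps.

For $\beta=2$ this is the model of Moshe, Neuberger and Shapiro (MNS)
\cite{MNS}, written in the eigenbasis of its unitary matrix
\cite{KM,KYC}, and Eq.~(\ref{gas}) is the Gaudin gas \cite{Gaudin}. For
$\beta=1$ it is the analogue built on the circular orthogonal ensemble.
Freezing the phases at $\varphi_j=2\pi j/N$ gives the usual lattice
PLBRM.

The levels of the unitary MNS model are distributed as free fermions at
finite temperature \cite{MNS,Joh,LW}. In our normalization, Eq.~(37) of
Ref.~\onlinecite{LW} states that the mean density of states converges to
\begin{equation}\label{dos}
 \rho(E)=-\frac{\Li_{1/2}(-y)}{2\pi^{3/2}\,b},\qquad
 y=(e^{2\pi b}-1)\,e^{-E^2}.
\end{equation}
By Theorem~3(b) of the same reference, the levels near $E$ converge to
a determinantal process whose kernel is the Fourier transform of
$n(k)=(1+e^{k^2}/y)^{-1}$. Its level compressibility, the asymptotic
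ratio of the number variance to the mean number, is
\begin{equation}\label{chiMNS}
 \chi_{MNS}(E)=\frac{\int n(1-n)\,\dd k}{\int n\,\dd k}
 =\frac{\Li_{-1/2}(-y)}{\Li_{1/2}(-y)}\in(0,1).
\end{equation}
Kravtsov, Yevtushenko and Cuevas \cite{KYC} compared $\chi_{MNS}(0)$
with the compressibility of the lattice PLBRM to order $b^2$. The
simple form of their answer led them to suspect an exact structure
behind the critical theory.

\subsection{Multifractality and conformal symmetry}

The fermionic solution gives the levels after the eigenfunctions have
been integrated out. Critical eigenfunctions are described by anomalous
exponents $\Delta_q$, or by fractal dimensions $D_q=1+\Delta_q/(q-1)$.
Chalker, Kravtsov and Lerner \cite{CKL} related them to the
compressibility by $D_2=1-2\chi$. This relation fails at strong
multifractality \cite{ME}, and Bogomolny and Giraud \cite{BG} proposed
$D_1=1-\chi$ instead. The symmetry $\Delta_q=\Delta_{1-q}$ was derived
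within the $\sigma$-model by Mirlin, Fyodorov, Mildenberger and Evers
\cite{MFME}. Gruzberg, Ludwig, Mirlin and Zirnbauer \cite{GLMZ}
explained that it would follow from conformal invariance.

Whether Anderson critical points have this invariance is disputed.
Together with Abelian fusion, it forces $\Delta_q$ to be parabolic in
dimensions $d\ge2$ \cite{BWZ,PG}. The observed deviations from
parabolicity have therefore been read as a loss of conformal symmetry
\cite{KCGM,PG}. Rigorous work on power-law matrices has addressed other
questions, such as localization lengths \cite{FYY}. We know of no
published proof of conformal invariance for critical eigenfunctions in
a Wigner--Dyson class.

\subsection{Formulation of the results}

The conformal maps of the circle are the M\"obius maps
$\gamma(z)=e^{i\alpha}(z-\zeta)/(1-\bar\zeta z)$ with $|\zeta|<1$. As a
map of the angle, $\gamma$ has the derivative
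\[
 \gamma'(\varphi)=K(\zeta,\varphi)
 =\frac{1-|\zeta|^2}{|e^{i\varphi}-\zeta|^2},\qquad\zeta=\gamma^{-1}(0).
\]
For a function $g$ on the circle we write
$g(U)={\rm diag}(g(\varphi_i))$. Throughout, $\beta\in\{1,2\}$ and
$b>0$ are arbitrary and fixed. Constants $C$ may depend on all fixed
data, but not on $N$.

The first result concerns the traces
\begin{equation}\label{T}
 T=\Tr\bigl[g_1(U)R_1\cdots g_n(U)R_n\bigr],\qquad
 R_k=\bigl[N(H-E)-w_k(U)\bigr]^{-1},\qquad n\ge2 .
\end{equation}
Here $g_k$ and $w_k$ are smooth complex functions, and $\im w_k$
vanishes nowhere. Constant $g_k,w_k$ probe the local level statistics.
Imaginary $w_k$ describe absorption that varies along the sample, so
transmission coefficients between parts of the sample are also of this
form.

\begin{theorem}\label{ThG}
Fix a real $E$ and a M\"obius map $\gamma$. Let ${\bf T}$ be a finite
vector of traces (\ref{T}). Let ${\bf T}^\gamma$ be obtained from it by
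the replacements
\[
 g_k\to\gamma'\,(g_k\circ\gamma),\qquad w_k\to\gamma'\,(w_k\circ\gamma).
\]
Then $\langle|{\bf T}|\rangle\le C$, and every $1$-Lipschitz function
$\Phi$ satisfies
\[
 \bigl|\langle\Phi({\bf T}^\gamma)\rangle-\langle\Phi({\bf T})\rangle\bigr|
 \le CN^{-1/2}.
\]
\end{theorem}

The second result concerns individual eigenfunctions. Let
$\lambda_1<\dots<\lambda_N$ be the levels and $\psi_a$ the normalized
eigenvectors. The intensity of $\psi_a$ is the probability measure
$m_a=\sum_i|\psi_a(i)|^2\delta_{\varphi_i}$. For any probability
measure $m$ on the circle, put $m(f)=\int f\,\dd m$ and define
\begin{equation}\label{action}
 P_m(\zeta)=\int K(\zeta,\varphi)\,m(\dd\varphi),\qquad
 (\gamma\cdot m)(f)=
 \frac{m\bigl(\gamma'\,(f\circ\gamma)\bigr)}{P_m(\gamma^{-1}0)} .
\end{equation}
Thus $P_m(\zeta)$ is the intensity near the angle $\arg\zeta$,
coarse-grained on the scale $1-|\zeta|$. We call $F(m)$ smooth if it is
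a smooth function of finitely many numbers $m(f_k)$ with smooth real
$f_k$.

Choose $a$ uniformly at random. The laws of $(\lambda_a,m_a)$ are tight
by Eq.~(\ref{A1}) below. Take any subsequential limit $N\to\infty$. We
will show that its energy marginal has a positive, locally Lipschitz
density $\rho$. A {\it limit law at the energy $E$} is any weak limit
point, as $\delta\to0$, of the law of $m$ conditioned on
$|\lambda-E|<\delta$. We denote its expectation by
$\langle\cdot\rangle_E$.

\begin{theorem}\label{ThPsi}
For every M\"obius map $\gamma$ and smooth $F$, uniformly in measurable
functions $h$ with $|h|\le1$,
\begin{equation}\label{finiteN}
 \Bigl|\Bigl\langle\frac1N\sum_a h(\lambda_a)
 \bigl[P_{m_a}(\gamma^{-1}0)\,F(\gamma\cdot m_a)-F(m_a)\bigr]
 \Bigr\rangle\Bigr|\le CN^{-1/2}.
\end{equation}
Consequently, every limit law at every energy $E$ satisfies
\begin{equation}\label{cov}
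 \bigl\langle P_m(\gamma^{-1}0)\,F(\gamma\cdot m)\bigr\rangle_E
 =\langle F(m)\rangle_E
\end{equation}
for all $\gamma$ and all weakly continuous $F$.
\end{theorem}

For a limit law we define the moments and the anomalous exponents by
\begin{equation}\label{Delta}
 M_q(|\zeta|)=\langle P_m(\zeta)^q\rangle_E,\qquad
 \Delta_q=\liminf_{\epsilon\to0}\frac{\ln M_q(1-\epsilon)}{\ln\epsilon}.
\end{equation}
The limit $N\to\infty$ is taken before $\epsilon\to0$. For $q>1/2$
these are the usual box-counting exponents. Indeed,
$K(1-\epsilon,\varphi)\asymp\epsilon/(\epsilon^2+\varphi^2)$ and
$\sum_j(1+j^2)^{-\min(q,1)}<\infty$, so that
$M_q(1-\epsilon)\asymp\epsilon^{-q}\langle m([0,\epsilon])^q\rangle_E$.
The information dimension $D_1$ and the typical exponent $\alpha_0$ are
defined by
$\langle P_m\ln P_m\rangle_E\simeq(D_1-1)\ln\epsilon$ and
$\langle\ln P_m\rangle_E\simeq(\alpha_0-1)\ln\epsilon$ at
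$|\zeta|=1-\epsilon$.

\begin{theorem}\label{ThExp}
Take any limit law at an energy $E$, and set
\begin{equation}\label{chi}
 \chi=\bigl\langle|m(e^{i\varphi})|^2\bigr\rangle_E .
\end{equation}

(i) If $\beta=2$, then $\chi=\chi_{MNS}(E)$ for every $E$. If
$\beta=1$, then $\chi=-\rho'(E)/[E\rho(E)]$ for almost every $E$.

(ii) If the real numbers $q_1,\dots,q_n$ sum to $1$, then
$\langle\prod_kP_m(\zeta_k)^{q_k}\rangle_E$ is invariant under
$\zeta_k\to\gamma\zeta_k$. In particular $M_q=M_{1-q}$ at every scale,
and $\Delta_q=\Delta_{1-q}$.

(iii) At every scale,
\begin{equation}\label{logs}
 \langle\ln P_m(\zeta)\rangle_E
 =-\langle P_m(\zeta)\ln P_m(\zeta)\rangle_E=\chi\ln(1-|\zeta|^2).
\end{equation}
Hence $\alpha_0=1+\chi$ and $D_1=1-\chi$.

(iv) For all real $q$,
\begin{equation}\label{bound}
 \Delta_q\le\frac{1-\sqrt{1-4\chi q(1-q)}}{2},\qquad\mbox{so that}\qquad
 \Delta_q(1-\Delta_q)\le\chi\,q(1-q).
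\end{equation}
For $\beta=2$ this implies $D_q<D_1$ for all $q>1$, at every $b$ and $E$.
\end{theorem}

Section~\ref{Sym} presents the two symmetries on which the proofs rest.
Theorem~\ref{ThG} is proved in Section~\ref{Green}.
Section~\ref{Eigen} proves Theorem~\ref{ThPsi} and part (i) of
Theorem~\ref{ThExp}, and Section~\ref{Spectrum} proves the other parts.
A discussion follows, and the Appendix contains elementary a priori
bounds. The fermionic solution enters only through Eq.~(\ref{dos}), in
part (i).

\section{Two exact symmetries}\label{Sym}

The M\"obius invariance of the inverse-square kernel is familiar from
long-range spin models \cite{PRRZ}. It gives a symmetry of ${\cal M}$
which is broken only by the confining factor $e^{-\frac\beta2\Tr H^2}$.
The variation of this factor is not small. A second symmetry will show
that it decouples from observables localized in energy.

We use $i,j$ for sites and $a,c$ for levels, so that
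$A_{ac}=\psi_a^\dagger A\psi_c$. We also put
$X=\frac12(U+U^\dagger)={\rm diag}(\cos\varphi_i)$.

\begin{lemma}\label{Mob}
Fix $E$. The transformations
\[
 S_\gamma:\qquad\varphi_i\to\gamma(\varphi_i),\qquad
 H\to E+D^{-1}(H-E)D^{-1},\qquad D=\gamma'(U)^{1/2},
\]
form an action of the M\"obius group which preserves ${\cal M}$.
\end{lemma}

\noindent{\it Proof.}
The group property is the chain rule. Write
$\gamma_i'=\gamma'(\varphi_i)$. We have
$|\gamma z_i-\gamma z_j|^2=\gamma_i'\gamma_j'|z_i-z_j|^2$, so each term
$|z_i-z_j|^2|H_{ij}|^2$ of $\|[U,H]\|_2^2$ is invariant. The Jacobian is
triangular. The element $\dd\varphi_i$ is multiplied by $\gamma_i'$ and
$\dd H_{ii}$ by $1/\gamma_i'$. For $i<j$, the element $\dd H_{ij}$ is
multiplied by $(\gamma_i'\gamma_j')^{-\beta/2}$ and $|z_i-z_j|^\beta$
by the inverse factor. \eop

Rotations of the circle preserve the whole ensemble. Every M\"obius map
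is a product of two rotations and one map
$\gamma_t(z)=(z-r)/(1-rz)$, where $r=\tanh(t/2)$. It therefore suffices
to treat the one-parameter group $\gamma_t$. The generator $v_E$ of
$S_{\gamma_t}$ is
\begin{equation}\label{v}
 v_E\,\varphi_i=\sin\varphi_i,\qquad
 v_E\,H=-\tfrac12\bigl[X(H-E)+(H-E)X\bigr].
\end{equation}
It has zero divergence with respect to ${\cal M}$, and
\begin{equation}\label{defect}
 v_E\Tr H^2=-2\sum_c\lambda_c(\lambda_c-E)X_{cc}.
\end{equation}

To deal with this sum, regard an observable as a function of the pair
$(U,H)$ which is invariant under simultaneous conjugation. Examples are
$T$ and $m_a(f)=f(U)_{aa}$. Let $\Pi_c=\psi_c\psi_c^\dagger$, and
consider the transformation
\begin{equation}\label{twist}
 U\to e^{i\theta\Pi_c}\,U\,e^{i\theta\Pi_c},\qquad H\to H .
\end{equation}
Denote its derivative at $\theta=0$ by $\partial_c$. For a state
localized at one site, Eq.~(\ref{twist}) simply moves that site along
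the circle.

\begin{lemma}\label{Tw}
Conditionally on the levels, the distribution of all observables is
invariant under (\ref{twist}), for each $c$. Consequently
\begin{equation}\label{orth}
 \langle X_{aa}X_{cc}\,|\,\lambda\rangle
 =\tfrac12\,\delta_{ac}\,\langle|U_{aa}|^2\,|\,\lambda\rangle ,
\end{equation}
and every observable $O$ which is continuously differentiable in $U$
satisfies
\begin{equation}\label{ibp}
 \bigl|\langle O\,X_{cc}\,|\,\lambda\rangle\bigr|
 \le\tfrac12\,\langle|\partial_cO|\;|\,\lambda\rangle .
\end{equation}
\end{lemma}

\noindent{\it Proof.}
Conjugate $(U,H)$ by an independent Haar orthogonal ($\beta=1$) or
unitary ($\beta=2$) matrix. The Vandermonde factor in Eq.~(\ref{model})
then turns into the measure $\dd_\beta U$ of Dyson's circular ensemble
\cite{Dyson}. This measure is invariant under the same conjugations, so
we may pass to the eigenbasis of $H$. In that basis, the conditional
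law of $U$ given the levels is proportional to
\[
 \exp\Bigl(-\frac\beta2\,\kappa^2\sum_{a,c}
 (\lambda_a-\lambda_c)^2|U_{ac}|^2\Bigr)\,\dd_\beta U .
\]
For both values of $\beta$, the measure $\dd_\beta U$ is invariant
under $U\to V^TUV$ with any unitary $V$. For diagonal $V$ the
exponential is invariant as well. This proves the first statement.

The map (\ref{twist}) multiplies $U_{cc}$ by $e^{2i\theta}$ and fixes
$U_{aa}$ for $a\ne c$. Averaging over $\theta$ gives Eq.~(\ref{orth}).
Further, $X_{cc}=\frac12\partial_c\im U_{cc}$, whence
\[
 \langle OX_{cc}|\lambda\rangle
 =-\tfrac12\langle\im U_{cc}\;\partial_cO\,|\lambda\rangle .
\]
Since $|U_{cc}|\le1$, Eq.~(\ref{ibp}) follows. \eop

We have $\partial_cU^{\pm1}=\pm i(\Pi_cU^{\pm1}+U^{\pm1}\Pi_c)$. Hence
$\partial_cU^n$ consists of $2|n|$ terms $\pm iU^p\Pi_cU^l$ with
$|p|,|l|\le|n|$. Expanding a smooth function $f$ in a Fourier series
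gives
\begin{equation}\label{df}
 \partial_cf(U)=\sum_{p,l\in\mathbb Z}f_{pl}\,U^p\,\Pi_c\,U^l,\qquad
 \sum_{p,l}(1+|p|)(1+|l|)\,|f_{pl}|\le C\|f\|_{C^5}.
\end{equation}
The coefficients $f_{pl}$ depend only on $f$. We will also use the
inequality $\|[U^p,H]\|\le|p|\,\|[U,H]\|$, which holds in both norms.

Finally, introduce
\[
 Y=\sum_a\frac1{1+N^2(\lambda_a-E)^2},\qquad
 Q^2=(1+Y)\bigl(1+N\|[U,H]\|^2\bigr).
\]
It is shown in the Appendix that
\begin{gather}
 \langle\|H\|_2^2\rangle\le(1+\pi b)N,\qquad
 \langle\|[U,H]\|_2^2\rangle\le2\pi^2b^2,\label{A1}\\
 \langle Q^2\rangle\le C.\label{A2}
\end{gather}

\section{Conformal invariance of Green functions}\label{Green}

We now prove Theorem~\ref{ThG}. Let $R$ be one of the resolvents in
Eq.~(\ref{T}) or its adjoint, and let $w$ be the corresponding function.
Since $\im w$ has a fixed sign, $\|R\|\le1/\min|\im w|$. The identity
$R\,N(H-E)=1+R\,w(U)$ gives $\|R(H-E)\|\le C/N$. It also shows that
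$R\,[N(H-E)-i]$ is bounded, so that $\|R\|_2\le C\sqrt Y$. As $n\ge2$,
we obtain $|T|\le CY$ and $\langle|{\bf T}|\rangle\le C$.

Moving $H-E$ through $U^p$, we find
\begin{equation}\label{R1}
 \|RU^p(H-E)\|_2\le\sqrt N\,\|R(H-E)\|+|p|\,\|R\|_2\,\|[U,H]\|
 \le C(1+|p|)\frac{Q}{\sqrt N}.
\end{equation}
Adding the term $|E|\,\|R\|_2$ gives
\begin{equation}\label{R2}
 \|RU^pH\|_2\le C(1+|p|)\,Q .
\end{equation}

The transformation $S_\gamma$ turns $N(H-E)-w(U)$ into
\[
 D^{-1}\bigl[N(H-E)-(\gamma'\,w\circ\gamma)(U)\bigr]D^{-1}.
\]
In the trace, two factors $D$ combine with each $g_k\circ\gamma$ into
$\gamma'\,(g_k\circ\gamma)$. Therefore
${\bf T}^\gamma={\bf T}\circ S_\gamma$.

By approximation we may assume that $\Phi$ is smooth. Put
$O_t=\Phi({\bf T}^{\gamma_t})$, so that $\dd O_t/\dd t=v_EO_t$. We
integrate by parts using Lemma~\ref{Mob} and Eq.~(\ref{defect}):
\[
 \frac{\dd}{\dd t}\langle O_t\rangle
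 =-\beta\Bigl\langle O_t\sum_c\lambda_c(\lambda_c-E)X_{cc}\Bigr\rangle .
\]
By Eq.~(\ref{ibp}),
\begin{equation}\label{dO}
 \Bigl|\frac{\dd}{\dd t}\langle O_t\rangle\Bigr|
 \le\sum_T\Bigl\langle\sum_c|\lambda_c|\,|\lambda_c-E|\,
 |\partial_cT|\Bigr\rangle ,
\end{equation}
where $T$ runs over the components of ${\bf T}^{\gamma_t}$.

The derivative $\partial_c$ acts either on a factor $g_k(U)$ or on a
resolvent, with $\partial_cR_k=R_k\,[\partial_cw_k(U)]\,R_k$. By
Eq.~(\ref{df}) and cyclicity of the trace, $\partial_cT$ is a sum of
$2n$ expressions
\[
 \sum_{p,l}f_{pl}\;\psi_c^\dagger\,U^l\,\tilde R^\dagger\,B\,R\,U^p\,\psi_c .
\]
Here $f$ is one of the functions $g_k,w_k$, the matrices $R,\tilde R$
are resolvents of the above type, and $\|B\|\le C$. The condition
$n\ge2$ is what guarantees a resolvent at each end. The
Cauchy--Schwarz inequality and Eqs.~(\ref{R1}), (\ref{R2}) give
\begin{align*}
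 \sum_c|\lambda_c|\,|\lambda_c-E|\;
 \|\tilde RU^{-l}\psi_c\|\;\|RU^p\psi_c\|
 &\le\|\tilde RU^{-l}H\|_2\;\|RU^p(H-E)\|_2\\
 &\le C(1+|p|)(1+|l|)\,\frac{Q^2}{\sqrt N}.
\end{align*}
The sum over $p,l$ converges by Eq.~(\ref{df}). By Eq.~(\ref{A2}), the
right side of Eq.~(\ref{dO}) is thus at most $CN^{-1/2}$, uniformly for
$t$ in a bounded interval. Integration over $t$ proves
Theorem~\ref{ThG}. \eop

\section{Conformal invariance of eigenfunctions}\label{Eigen}

\subsection{A Ward identity attached to one level}

Put $(\Gamma_\gamma F)(m)=P_m(\gamma^{-1}0)\,F(\gamma\cdot m)$. The
identity $K(\gamma\xi,\gamma\varphi)\,\gamma'(\varphi)=K(\xi,\varphi)$
implies
\begin{equation}\label{cocycle}
 P_{\gamma\cdot m}(\gamma\xi)=\frac{P_m(\xi)}{P_m(\gamma^{-1}0)} .
\end{equation}
It follows that
$\Gamma_\gamma\Gamma_{\tilde\gamma}=\Gamma_{\tilde\gamma\gamma}$. Since
$P_m(\gamma^{-1}0)\ge\min\gamma'>0$, the operators $\Gamma_\gamma$
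preserve the class of smooth functions. The generator of
$\Gamma_{\gamma_t}$ is
\[
 {\cal D}F={\cal A}F+m(\cos\varphi)\,F ,
\]
where the derivation ${\cal A}$ is defined by
\begin{equation}\label{calA}
 {\cal A}\,m(f)=m(f'\sin\varphi)+m(f\cos\varphi)-m(f)\,m(\cos\varphi).
\end{equation}

We now center the transformation (\ref{v}) at the level under study.
Write $v_E=v_0+Es$, where the vector field $s$ fixes the phases and
$sH=X$. Both $v_0$ and $s$ have zero divergence with respect to
${\cal M}$. Define
\[
 V_a=v_0+\lambda_a\,s .
\]
Its divergence is $s\lambda_a=X_{aa}=m_a(\cos\varphi)$. By
Eq.~(\ref{v}), $(V_aH)\psi_a=-\frac12(H-\lambda_a)X\psi_a$. First-order
perturbation theory therefore yields, up to the phase of $\psi_a$,
\[
 V_a\lambda_a=0,\qquad V_a\psi_a=\tfrac12(X-X_{aa})\psi_a .
\]
All energy denominators have cancelled. Thus
$V_a|\psi_a(i)|^2=(\cos\varphi_i-X_{aa})|\psi_a(i)|^2$. Together with
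$V_a\varphi_i=\sin\varphi_i$ this reproduces Eq.~(\ref{calA}), so that
$V_aF(m_a)=({\cal A}F)(m_a)$.

Let $h$ be smooth with $|h|\le1$. The divergence of the field
$h(\lambda_a)F(m_a)\,e^{-\frac\beta2\Tr H^2}\,V_a$ integrates to zero
against ${\cal M}$. With Eq.~(\ref{defect}) this gives the exact
identity
\begin{equation}\label{Ward}
 \langle h(\lambda_a)\,({\cal D}F)(m_a)\rangle
 =-\beta\Bigl\langle h(\lambda_a)F(m_a)
 \sum_c\lambda_c(\lambda_c-\lambda_a)X_{cc}\Bigr\rangle .
\end{equation}
The field is not smooth where two levels coincide, but this produces no
boundary term. To see this at fixed $N$, multiply the field by a cutoff
which vanishes when the smallest level spacing is below $\epsilon$ and
equals $1$ when it exceeds $2\epsilon$. The gradient of the cutoff is
$O(1/\epsilon)$. By the Vandermonde factor in $\dd H$, its support has
Gaussian measure $O(\epsilon^{\beta+1})$, also with polynomial weights.
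Hence its contribution vanishes as $\epsilon\to0$.

We apply Eq.~(\ref{ibp}) to the right side of Eq.~(\ref{Ward}). For
each function $f$ entering $F$, Eq.~(\ref{df}) gives
\[
 |\partial_cm_a(f)|\le\sum_{p,l}|f_{pl}|\,|(U^p)_{ac}|\,|(U^l)_{ca}| .
\]
By the Cauchy--Schwarz inequality and unitarity of $U^l$,
\[
 \sum_{a,c}|\lambda_c-\lambda_a|\,|(U^p)_{ac}|\cdot
 |\lambda_c|\,|(U^l)_{ca}|
 \le\|[U^p,H]\|_2\,\|H\|_2\le|p|\,\|[U,H]\|_2\,\|H\|_2 .
\]
Summing Eq.~(\ref{Ward}) over $a$ and using Eq.~(\ref{A1}), we obtain
\begin{equation}\label{Ward2}
 \Bigl|\Bigl\langle\frac1N\sum_ah(\lambda_a)\,({\cal D}F)(m_a)
 \Bigr\rangle\Bigr|
 \le\frac CN\,\bigl\langle\|[U,H]\|_2\,\|H\|_2\bigr\rangle
 \le CN^{-1/2}.
\end{equation}

Now use Eq.~(\ref{Ward2}) for $F_t=\Gamma_{\gamma_t}F$, which satisfies
$\dd F_t/\dd t={\cal D}F_t$. The constant is uniform for bounded $t$,
so integration over $t$ gives Eq.~(\ref{finiteN}) for smooth $h$. The
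constant does not depend on $h$. Thus we have bounded the total
variation of a signed measure in $\lambda$, and the estimate extends to
measurable $h$.

For Eq.~(\ref{cov}), take $h$ continuous and let $N\to\infty$ along the
chosen subsequence. The limiting signed measure is zero. Hence
Eq.~(\ref{cov}) holds conditionally on any energy window. It survives
the limit $\delta\to0$ because $F$ and $\Gamma_\gamma F$ are continuous
functions on a compact space. Smooth $F$ are dense among the continuous
ones by the Stone--Weierstrass theorem. This proves
Theorem~\ref{ThPsi}. \eop

\subsection{The compressibility as an eigenfunction observable}

Here we prove the properties of $\rho$ stated in the Introduction and
part (i) of Theorem~\ref{ThExp}. Let $h$ be smooth with compact support,
and put
\[
 O=\frac1N\Tr[Xh(H)]=\frac1N\sum_ah(\lambda_a)X_{aa}.
\]
The field $s$ shifts only the diagonal entries of $H$. Gaussian
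integration by parts and Eq.~(\ref{orth}) give
\[
 \langle sO\rangle=\beta\,\langle O\,\Tr(XH)\rangle
 =\frac\beta{2N}\Bigl\langle\sum_a\lambda_ah(\lambda_a)\,
 |U_{aa}|^2\Bigr\rangle .
\]
On the other hand, with the quotient understood as $h'(\lambda_a)$ for
$c=a$,
\[
 sO=\frac1N\sum_{a,c}
 \frac{h(\lambda_a)-h(\lambda_c)}{\lambda_a-\lambda_c}\,|X_{ac}|^2 .
\]
Replacing the quotient by $h'(\lambda_a)$ makes an error of at most
\[
 \frac{\|h''\|_\infty}{N}\sum_{a,c}|\lambda_a-\lambda_c|\,|X_{ac}|^2
 \le\frac{\|h''\|_\infty}{\sqrt N}\,\|[U,H]\|_2 ,
\]
whose mean tends to zero. Next,
$\sum_c|X_{ac}|^2=m_a(\cos^2\varphi)$, and by rotation invariance this
may be replaced by $1/2$ under the average.

Recall that $U_{aa}=m_a(e^{i\varphi})$. In the limit $N\to\infty$, let
$\chi(\lambda)\in[0,1]$ be the conditional mean of
$|m(e^{i\varphi})|^2$ given $\lambda$. We have shown that
\[
 \int h'(\lambda)\,\rho(\dd\lambda)
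 =\beta\int\lambda\,h(\lambda)\,\chi(\lambda)\,\rho(\dd\lambda).
\]
The distributional derivative of $\rho$ is therefore a locally finite
measure, so $\rho$ has a locally bounded density. The same equation
then shows that this density is locally Lipschitz, with
\begin{equation}\label{hydro}
 \rho'(\lambda)=-\beta\,\lambda\,\chi(\lambda)\,\rho(\lambda)
 \quad\mbox{almost everywhere}.
\end{equation}
Consequently
$\rho(E)=\rho(0)\exp[-\beta\int_0^E\lambda\chi(\lambda)\,\dd\lambda]$
is positive everywhere.

The number (\ref{chi}) is a limit of averages of $\chi(\lambda)$ over
windows shrinking to $E$. It equals $\chi(E)$ at every Lebesgue point,
which settles the case $\beta=1$. For $\beta=2$ we insert
Eq.~(\ref{dos}) into Eq.~(\ref{hydro}) and use
$y\,\partial_y\Li_{1/2}(-y)=\Li_{-1/2}(-y)$. This gives
$\chi(\lambda)=\chi_{MNS}(\lambda)$ almost everywhere. The function
$\chi_{MNS}$ is continuous, so the window averages converge to
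$\chi_{MNS}(E)$ at every $E$. \eop

\section{Consequences for the multifractal spectrum}\label{Spectrum}

In this section we use only Eq.~(\ref{cov}), and we drop the subscript
$E$. Note that
$(1-|\zeta|)/2\le P_m(\zeta)\le2/(1-|\zeta|)$. Hence all real powers
and the logarithm of $P_m(\zeta)$ are continuous functions of $m$.

\subsection{Correlation functions and logarithmic moments}

Apply Eq.~(\ref{cov}) to $F(m)=\prod_kP_m(\gamma\zeta_k)^{q_k}$. By
Eq.~(\ref{cocycle}),
\[
 \Bigl\langle\prod_kP_m(\gamma\zeta_k)^{q_k}\Bigr\rangle
 =\Bigl\langle P_m(\gamma^{-1}0)^{\,1-\sum_kq_k}
 \prod_kP_m(\zeta_k)^{q_k}\Bigr\rangle .
\]
This is the invariance claimed in part (ii). For $n=2$ we send
$\zeta_2$ to the origin, where $P_m=1$, and obtain
\begin{equation}\label{twopoint}
 \bigl\langle P_m(\zeta_1)^q\,P_m(\zeta_2)^{1-q}\bigr\rangle
 =M_q\Bigl(\Bigl|\frac{\zeta_1-\zeta_2}{1-\bar\zeta_2\zeta_1}\Bigr|\Bigr).
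\end{equation}
Sending $\zeta_1$ to the origin instead gives $M_{1-q}$ with the same
argument. Part (ii) is proved.

For the remaining parts, choose $\gamma$ with $\gamma\zeta=0$ and put
$m_\zeta=\gamma\cdot m$. This measure is defined up to a rotation. For
every continuous rotation-invariant function $f(m)$ we claim that
\begin{equation}\label{stat}
 \langle P_m(\zeta)\,f(m_\zeta)\rangle=\langle f(m)\rangle,\qquad
 \langle f(m_\zeta)\rangle=\langle f(m)\rangle .
\end{equation}
The first equality is Eq.~(\ref{cov}). For the second, take
$F(m)=P_m(\gamma0)f(m)$ in Eq.~(\ref{cov}). By Eq.~(\ref{cocycle}) this
gives $\langle f(m_\zeta)\rangle=\langle P_m(\gamma0)f(m)\rangle$.
Averaging over rotations of $m$ replaces $P_m(\gamma0)$ by its circular
mean, which is $1$.

Let $\partial=\partial/\partial\zeta$, and let
${\cal L}=(1-|\zeta|^2)^2\,\partial\bar\partial$ be the
M\"obius-invariant Laplacian. The function $P_m$ is harmonic, and
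$|\partial P_m(0)|=|m(e^{i\varphi})|$. Invariance of ${\cal L}$ and
Eq.~(\ref{cocycle}) imply
\[
 {\cal L}\ln P_m(\zeta)=-|m_\zeta(e^{i\varphi})|^2 .
\]
By Eq.~(\ref{stat}), ${\cal L}\langle\ln P_m\rangle=-\chi$. Also
${\cal L}\ln(1-|\zeta|^2)=-1$. The difference
$\langle\ln P_m(\zeta)\rangle-\chi\ln(1-|\zeta|^2)$ is thus radial,
harmonic and zero at the origin, so it vanishes identically.
Differentiating $M_q=M_{1-q}$ at $q=1$ gives the other equality in
Eq.~(\ref{logs}). Part (iii) is proved. \eop

\subsection{A bound on all anomalous exponents}

We compare two estimates of the heat flow started from $M_q$. The lower
one is a logarithmic estimate of a principal eigenvalue, in the spirit
of Donsker and Varadhan \cite{DV}. Put
\[
 G_m(t,\zeta)=\bigl(e^{t{\cal L}}P_m^q\bigr)(\zeta),\qquad
 \sigma_m(t,\zeta)=\ln\frac{G_m(t,\zeta)}{P_m(\zeta)^q}.
\]
The heat kernel of ${\cal L}$ is positive and has Gaussian decay in the
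hyperbolic distance \cite{DM}. The functions $P_m^{\pm q}$ grow at most
exponentially in that distance, uniformly in $m$. Hence $\sigma_m$ is
smooth for $t>0$, and it and its derivatives are continuous in $m$ and
locally bounded uniformly in $m$. Moreover, $\sigma_m(t,0)\to0$
uniformly as $t\to0$.

By Eq.~(\ref{cocycle}), $\sigma_m(t,\zeta)=\sigma_{m_\zeta}(t,0)$, and
$\sigma_m(t,0)$ is a rotation-invariant function of $m$. According to
Eq.~(\ref{stat}), neither $\langle\sigma_m(t,\zeta)\rangle$ nor
$\langle P_m(\zeta)\sigma_m(t,\zeta)\rangle$ depends on $\zeta$.
Applying $\partial\bar\partial$ to both at $\zeta=0$, we get
\begin{equation}\label{cancel}
 \langle\partial\bar\partial\sigma_m\rangle=0,\qquad
 \re\langle\partial P_m\,\bar\partial\sigma_m\rangle=0 .
\end{equation}
The heat equation for $G_m=P_m^q\,e^{\sigma_m}$ reads, at $\zeta=0$,
\[
 \partial_t\sigma_m=\partial\bar\partial\sigma_m
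 +2q\re\bigl(\partial P_m\,\bar\partial\sigma_m\bigr)
 +|\partial\sigma_m|^2+q(q-1)\,|\partial P_m|^2 .
\]
The first two terms average to zero by Eq.~(\ref{cancel}), and the third
is non-negative. Therefore
$\langle\sigma_m(t,0)\rangle\ge q(q-1)\chi t$. Jensen's inequality gives
\begin{equation}\label{lower}
 \bigl(e^{t{\cal L}}M_q\bigr)(0)=\bigl\langle e^{\sigma_m(t,0)}\bigr\rangle
 \ge e^{q(q-1)\chi t}.
\end{equation}

For the upper estimate, take any real $\mu<\Delta_q$ and put
\[
 \Psi_\mu(\zeta)=\int K(\zeta,\varphi)^\mu\,\frac{\dd\varphi}{2\pi}.
\]
On the half circle opposite to $\zeta$ one has $K\asymp1-|\zeta|$.
Together with Eq.~(\ref{Delta}) this gives
\[
 M_q(|\zeta|)\le C(1-|\zeta|)^\mu\le C'\,\Psi_\mu(\zeta).
\]
The kernel $K$ is harmonic and $(1-|\zeta|^2)\,|\partial\ln K|=1$, so
${\cal L}\Psi_\mu=\mu(\mu-1)\Psi_\mu$. The left side of
Eq.~(\ref{lower}) is thus at most $C'e^{\mu(\mu-1)t}$. Letting
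$t\to\infty$, we conclude that
\begin{equation}\label{mu}
 \mu(1-\mu)\le\chi\,q(1-q)\qquad\mbox{for every }\mu<\Delta_q .
\end{equation}

Let $\mu_-$ be the smaller root of $\mu(1-\mu)=\chi q(1-q)$. If the
roots are distinct, the inequality in Eq.~(\ref{mu}) fails just above
$\mu_-$, and so $\Delta_q\le\mu_-$. The roots coincide only for
$\chi=1$ and $q=1/2$. In that case $m$ is a point mass and
$M_{1/2}=\Psi_{1/2}$, so again $\Delta_{1/2}\le1/2=\mu_-$. This proves
Eq.~(\ref{bound}).

Finally, let $0<\chi<1$, as is always the case for $\beta=2$, and let
$q>1$. The negative number $\mu=-\chi(q-1)$ satisfies
\[
 \mu(1-\mu)=-\chi(q-1)\,[1+\chi(q-1)]>\chi\,q(1-q).
\]
Hence $\Delta_q\le\mu_-<-\chi(q-1)$, that is, $D_q<1-\chi=D_1$. The
proof of Theorem~\ref{ThExp} is complete. \eop

\section{Conclusions and Discussion}

We have shown that the critical ensemble (\ref{model}) becomes
conformally invariant as $N\to\infty$ at every coupling. The argument
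uses no expansion in $b$ or $1/b$, and it treats the real and complex
ensembles together. Its essential step is Lemma~\ref{Tw}: each
eigenstate can be moved along the circle without changing the
statistical weight. This makes the symmetry-breaking term
(\ref{defect}) invisible on the scale of the level spacing. The model
is one-dimensional and long-ranged, so there is no conflict with the
arguments of Refs.~\onlinecite{KCGM,PG}, which concern $d\ge2$.

In the unitary class, the level compressibility controls the whole
multifractal spectrum through Eq.~(\ref{bound}). For $q=2$,
\[
 D_2\le\frac{3-\sqrt{1+8\chi}}{2}.
\]
At small $\chi$ the right side is $1-2\chi+O(\chi^2)$, which is the
value predicted in Ref.~\onlinecite{CKL}. At $\chi\to1$ it is
approximately $\frac23(1-\chi)$, to be compared with the perturbative
value $\frac12(1-\chi)$ found for the lattice PLBRM \cite{ME}. The
relation of Chalker, Kravtsov and Lerner thus survives at all couplings
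as an inequality, in which $\Delta_q$ is replaced by the conformal
Casimir $\Delta_q(1-\Delta_q)$.

The results have three limitations. First, we have not proved that the
limit law is unique; the theorems hold for every limit point. Second,
for $\beta=1$ we have identified $\chi$ through the density of states,
Eq.~(\ref{hydro}), and not through the number variance. Third, the map
(\ref{twist}) moves the sites, so the proof does not apply to
equidistant sites. Conformal invariance of the lattice PLBRM, and its
exact solvability suggested in Ref.~\onlinecite{KYC}, are not settled
here.

The result of Ref.~\onlinecite{KYC} nevertheless suggests that the two
models have the same scaling limit. In terms of
$x=2\pi^{3/2}b\,\rho(E)$, Eqs.~(\ref{dos}) and (\ref{chiMNS}) give
\[
 \chi_{MNS}=1-\frac{x}{\sqrt2}+\Bigl(\frac2{\sqrt3}-1\Bigr)x^2+O(x^3).
\]
For the lattice model, perturbation theory gives
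$\rho(0)=\pi^{-1/2}+O(b^2)$ \cite{DOS}, so that $x=2\pi b+O(b^3)$. The
series then becomes $1-\sqrt2\,\pi b+(8/\sqrt3-4)(\pi b)^2$. This is
precisely the lattice compressibility in the corrected version of
Ref.~\onlinecite{KYC}. To this order the two models differ only through
their densities of states. We therefore conjecture that
Eq.~(\ref{cov}) holds for the lattice PLBRM as well.

\appendix

\subsection*{Appendix: A priori bounds}

\noindent{\bf Proof of Eq.~(\ref{A1}).}
Given the phases, each entry $(z_i-z_j)H_{ij}$ of $[U,H]$ has mean
square at most $1/(2\kappa^2)$. Hence
$\langle\|[U,H]\|_2^2\rangle\le N^2/(2\kappa^2)=2\pi^2b^2$.

Let $\langle\cdot\rangle_0$ be the average over independent uniform
phases, and let $Z=\langle W\rangle_0$. Positivity of relative entropy
and Jensen's inequality give
$\langle\ln W\rangle\ge\ln Z\ge\langle\ln W\rangle_0$. Since
$u\le-\ln(1-u)$, it follows that
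\[
 \Bigl\langle\sum_{i<j}u_{ij}\Bigr\rangle
 \le-\frac2\beta\langle\ln W\rangle_0
 \le\frac{N^2}2\int\ln\Bigl(1+\frac1{\kappa^2|1-e^{i\varphi}|^2}\Bigr)
 \frac{\dd\varphi}{2\pi}
 =N^2\operatorname{arsinh}\frac1{2\kappa}\le\pi bN .
\]
It remains to note that
$\langle\|H\|_2^2\rangle=N/\beta+\langle\sum_{i<j}u_{ij}\rangle$.

\medskip
\noindent{\bf Proof of Eq.~(\ref{A2}).}
We first recall Wegner's estimate \cite{Wegner}. By the Schur
complement formula, $[(H-E-i/N)^{-1}]_{jj}=1/(H_{jj}-\Sigma)$, where
$\Sigma$ is independent of $H_{jj}$ and $\im\Sigma>0$. The density of
$H_{jj}$ is at most $1$, so the mean imaginary part of this element is
at most $\pi$. Since $Y=N^{-1}\im\Tr(H-E-i/N)^{-1}$, we get
$\langle Y\rangle\le\pi$.

Next, fix the phases and two unit vectors $\xi,\eta$. The variable
$\xi^\dagger[U,H]\eta$ is a centered Gaussian with mean square at most
$\kappa^{-2}$. The unit sphere of $\mathbb C^N$ has a $\frac14$-net of
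at most $9^{2N}$ points, and $\|[U,H]\|$ is at most twice the maximum of
$|\xi^\dagger[U,H]\eta|$ over this net. A union bound shows that
$L=\sqrt N\,\|[U,H]\|$ satisfies
\[
 {\rm Prob}(L>C_0t)\le e^{-Nt^2},\qquad t\ge1,
\]
with $C_0$ depending only on $b$. On the event $L>C_0$ we use $Y\le N$.
This gives
\[
 \langle Q^2\rangle\le(1+\pi)(1+C_0^2)
 +(1+N)\,\bigl\langle(1+L^2)\,{\bf 1}_{L>C_0}\bigr\rangle\le C .
\]

\end{document}
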